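\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\Req}{\mathrm{Req}}
\newcommand{\Eve}{\mathrm{Eve}}
\newcommand{\Buchi}{\textnormal{B\"uchi}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
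\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PNP}{\ensuremath{\mathsf{P}^{\mathsf{NP}}}}

\title{The Complexity of Iterated Admissibility\\ with Muller and Mean-Payoff Threshold Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brenguier, Raskin and Sassolas proved that the winning coalition problem and LTL model checking under iterated admissibility are \PSPACE-complete in finite turn-based games with Muller objectives. We extend this beyond $\omega$-regular objectives. Strategies are pure, each player wins or loses, and the objective of a player may combine Muller conditions with one threshold ``$\liminf$ mean payoff $\ge 0$''. Both problems remain \PSPACE-complete provided that, for each player, the sets of recurring states on which the threshold decides the result are closed under subsets. For plain thresholds, the winning coalition problem is \PNP-complete. The closure assumption cannot be dropped: the winning coalition problem is undecidable when one player has the conjunction of a threshold with a B\"uchi condition, or its disjunction with a co-B\"uchi condition, and all other players have plain thresholds.
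\end{abstract}

\section{Introduction}

A system whose components pursue separate goals can be modelled as a multiplayer game on a graph. To predict its behaviour, one may assume that no player uses a \emph{dominated} strategy, that is, one for which some alternative is never worse and sometimes better. Once these strategies are discarded, others may become dominated, and the argument repeats. The strategies that are never discarded are \emph{iteratively admissible}.

Berwanger~\cite{Ber07} developed this notion for games of infinite duration. Brenguier, Raskin and Sassolas~\cite{BRS14} determined its complexity for Muller objectives given by circuits. Their main theorem says that the \emph{winning coalition problem} is \PSPACE-complete. This problem asks for an iteratively admissible profile with prescribed winners and losers. They obtain the same bound for checking an LTL formula on all iteratively admissible outcomes, and they name mean-payoff objectives among the extensions that remain to be studied.

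Mean-payoff thresholds express requirements such as a minimal throughput or a bounded average cost. There is a specific obstacle to including them. Each round of the algorithm of~\cite{BRS14} solves a zero-sum game whose winning condition contains one player's objective and the negations of the other players' objectives. For Muller conditions this is again a Muller game. Games with Boolean combinations of mean-payoff thresholds, however, are undecidable~\cite{Vel15}.

We show that the \PSPACE{} bound nevertheless extends. In a \emph{mixed} condition, the set of states visited infinitely often declares the run won, declares it lost, or leaves the decision to a single threshold $\liminf\ge0$. The condition is \emph{hereditary} if the sets of the third kind are closed under subsets. Muller conditions and plain thresholds are both hereditary. For finite turn-based games with pure strategies, we prove the following.
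\begin{itemize}
\item If all players have hereditary conditions, the winning coalition problem and model checking under admissibility are \PSPACE-complete (Theorem~\ref{thm:main}). Weights are in binary, and the number of players is part of the input.
\item If all players have plain thresholds, the winning coalition problem is \PNP-complete (Theorem~\ref{thm:mp}).
\item Adding any fixed non-hereditary type of mixed condition to plain thresholds makes the winning coalition problem undecidable (Theorem~\ref{thm:undec} and Corollary~\ref{cor:dichotomy}). This applies in particular to mean-payoff parity conditions.
\end{itemize}
The upper bounds rest on a simpler zero-sum game for each round, which is valid for all prefix-independent objectives (Theorem~\ref{thm:values}). For hereditary conditions, the thresholds that matter in this game can only grow in number as the run settles in a smaller set of states, except where the opponents have no choice left. This permits a recursive solution.

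\subparagraph{Related work.}
The description of admissible strategies through three values is due to Berwanger~\cite{Ber07}. Shifting of strategies, ``Help!''-states, and the description of outcomes by deleted edges and fairness conditions come from~\cite{BRS14}. Proposition~\ref{prop:structure} is a version of these results, which we prove in the exact form we need. For B\"uchi objectives, the algorithm of~\cite{BRS14} runs in polynomial time given the polynomial algorithms for parity games announced in 2026 (see~\cite{Com26} and its references). We do not use those algorithms.

A single round of elimination has been studied for synthesis~\cite{BRSa15}, for concurrent games~\cite{BGRS17}, and for quantitative games~\cite{BPRS16}. The last paper is the closest to ours, since it covers mean payoff. There players maximize a real number and eliminate once, whereas here they aim at a threshold and eliminate without bound. The two settings are incomparable.

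Our zero-sum algorithm combines McNaughton's recursion~\cite{McN93}, the ever longer phases used for mean-payoff parity games~\cite{CHJ05}, and the positional strategies of the opponent in multidimensional games~\cite{BJK10,VCD15}. The undecidability proof borrows from Velner~\cite{Vel15} the scheme of a simulation that can be challenged and then restarted. We simulate probabilistic automata rather than counter machines, to fit the restricted conditions that admissibility produces.

\subparagraph{Organization of the paper.}
Section~\ref{sec:def} contains the definitions. Section~\ref{sec:pi} treats arbitrary prefix-independent objectives. Section~\ref{sec:her} proves the main theorem and then settles the special case of plain thresholds. Section~\ref{sec:undec} deals with non-hereditary objectives.

\section{Definitions}\label{sec:def}

\subsection{Multiplayer games}

A \emph{game} $\langle P,(V_i)_{i\in P},E,(\Win_i)_{i\in P}\rangle$ has a finite set $P$ of players, a finite set of states $V=\biguplus_i V_i$, and edges $E\subseteq V\times V$ such that every state has a successor. A \emph{history} is a non-empty finite path and a \emph{run} is an infinite path. The objective $\Win_i$ is a set of runs. If a path $\pi$ starts at the last state $\last(h)$ of a history $h$, then $h\pi$ is their concatenation, with the common state written once. We write $\Inf(\rho)$ for the set of states that occur infinitely often in $\rho$, and $\Buchi(X)$ for the set of runs with $\Inf(\rho)\cap X\neq\emptyset$.

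A \emph{strategy} of player $i$ from $v$ chooses a successor after every history that starts at $v$ and ends in $V_i$. A path from $v$ is \emph{compatible} with the strategy if it follows these choices. A \emph{profile} consists of one strategy for each player, and its \emph{outcome} is the unique run compatible with all of them. The \emph{residual} of $\sigma$ after $h$ is the strategy from $\last(h)$ given by $\sigma^h(h')=\sigma(hh')$. The \emph{shift} $\sigma[h\leftarrow\sigma']$ has residual $\sigma'$ after $h$ and agrees with $\sigma$ on the histories that do not have $h$ as a prefix.

\subsection{Winning conditions}

An objective is \emph{prefix-independent} if it contains $h\rho$ exactly when it contains $\rho$. For weights $w\colon E\to\mathbb Z$, let
\[\MP_w(\rho)=\liminf_{t\to\infty}\frac1t\sum_{k<t}w(\rho_k,\rho_{k+1}).\]
We write $\MP_j$ for $\MP_{w_j}$. A \emph{mean-payoff condition} is a set $\{\rho\mid\MP_w(\rho)\ge0\}$. Other rational thresholds are obtained by translating and scaling the weights.

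\begin{definition}
A \emph{mixed condition} is given by weights $w$ and disjoint families $\D,\F\subseteq2^V$. It contains $\rho$ if $\Inf(\rho)\in\F$, or if $\Inf(\rho)\in\D$ and $\MP_w(\rho)\ge0$. It is \emph{hereditary} if $\D$ is closed under subsets.
\end{definition}

Weights are written in binary and families are given by Boolean circuits. Heredity may be taken as a promise, or enforced by giving the complement of $\D$ as a monotone circuit. Muller conditions are the case $\D=\emptyset$, and mean-payoff conditions are the case $\D=2^V$. The conjunction of a mean-payoff condition with a co-B\"uchi condition is hereditary, and so is its disjunction with a B\"uchi condition.

\subsection{Admissibility}

Let $S=\prod_iS_i$ be a set of profiles from $v$, and let $S_{-i}=\prod_{j\ne i}S_j$. A strategy $\sigma\in S_i$ is \emph{dominated} in $S$ if some $\sigma'\in S_i$ wins against a strict superset of the members of $S_{-i}$ against which $\sigma$ wins. Let $\St_i^0(v)$ contain all strategies of $i$ from $v$. Let $\St_i^{n+1}(v)$ contain the members of $\St^n_i(v)$ that are not dominated in $\St^n(v)=\prod_j\St^n_j(v)$. The profiles of $\St^*(v)=\bigcap_n\St^n(v)$ are \emph{iteratively admissible}.

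In~\cite{BRS14} a strategy is defined from all states at once. It is then a tuple of our strategies, and it survives $n$ rounds exactly when all its components do.

\subsection{Decision problems}

Both problems take a game and an initial state $v$ as input.

\subparagraph{Winning coalition problem.}
Given $W,L\subseteq P$, is the outcome of some profile of $\St^*(v)$ won by all players in $W$ and lost by all players in $L$?

\subparagraph{Model checking under admissibility.}
Given an LTL formula $\psi$, do the outcomes of all profiles of $\St^*(v)$ satisfy $\psi$?

\subsection{Values}

Suppose that all sets $\St^n(v)$ are non-empty, as we prove below for prefix-independent objectives. Let $\Out^n$ be the set of outcomes of their profiles, from all initial states. For $\sigma\in\St_i^n(v)$, the outcomes of $\sigma$ against $\St^n_{-i}(v)$ are exactly the runs of $\Out^n$ compatible with $\sigma$.

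\begin{definition}
At round $n$, a strategy $\sigma\in\St^n_i(v)$ has \emph{value} $1$ if all these outcomes are in $\Win_i$, value $-1$ if none is, and value $0$ otherwise. The largest value of a member of $\St^n_i(v)$ is denoted by $\val^n_i(v)$.
\end{definition}

Thus $\val_i^n(v)\ge0$ if and only if some run of $\Out^n\cap\Win_i$ starts at $v$.

\section{Prefix-independent objectives}\label{sec:pi}

In this section the objectives are arbitrary prefix-independent sets. Put $E^0=E$ and
\[E^{n+1}=\{(u,u')\in E^n\mid \val^n_i(u')\ge\val^n_i(u)\text{ for the owner $i$ of }u\}.\]
A path is \emph{$n$-live} if all its edges are in $E^n$. Let $Y^n_i$ be the set of states with $\val^n_i=-1$. Let $C^n_i$ be the set of states outside $V_i$ that have at least two successors in $E^n$. Our goal is the following description of value $1$.

\begin{theorem}\label{thm:values}
For prefix-independent objectives, $\val^n_i(v)=1$ if and only if player $i$, playing in $(V,E^n)$ from $v$ against all other players, can enforce
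\[\Omega^n_i=\{\rho\mid\rho\text{ avoids }Y^n_i\}\cap\bigl(\Win_i\cup(\Buchi(C^n_i)\setminus\Out^n)\bigr).\]
\end{theorem}

\begin{example}
The B\"uchi condition cannot be omitted. Suppose that player $1$ may loop at $u$, which is losing for both players if it goes on forever, or move to a state where player $2$ chooses between two sinks. Player $2$ wins in both sinks, and player $1$ in only one. Then $\val^n_1(u)=0$ for all $n$, although player $1$ can force the run $u^\omega$, which is outside $\Out^1$.
\end{example}

\subsection{Characterizing admissible strategies and their outcomes}

Let $K^n_i$ consist of $Y^n_i$ and of the states $u\notin V_i$ with $\val^n_i(u)=0$ that have two distinct $E^n$-successors outside $Y^n_i$. The latter are our version of the ``Help!''-states of~\cite{BRS14}. Put
\[A^n_i=\Win_i\cup\Buchi(K^n_i).\]
An arbitrary strategy $\sigma$ of $i$ from $u$ is \emph{$n$-optimal} if:
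\begin{enumerate}[label=(O\arabic*)]
\item when $\val^n_i(u)=1$, every run of $\Out^n$ compatible with $\sigma$ is in $\Win_i$;
\item when $\val^n_i(u)\ge0$, some run of $\Out^n$ compatible with $\sigma$ is in $\Win_i$.
\end{enumerate}
For $\sigma\in\St^n_i(u)$, this says that $\sigma$ has value $\val^n_i(u)$ at round $n$.

\begin{proposition}\label{prop:structure}
For all $n$, $i$ and $v$:
\begin{enumerate}[label=(\alph*)]
\item $\St^n_i(v)\ne\emptyset$;
\item $\sigma\in\St^n_i(v)$ if and only if $\sigma^h$ is $r$-optimal for all $r<n$ and all $r$-live histories $h$ compatible with $\sigma$;
\item for $r<n$, a run of $\Out^r$ compatible with a member of $\St^{r+1}_i(v)$ is in $A^r_i$;
\item $\Out^n$ is the set of $n$-live runs that lie in $A^r_j$ for all $r<n$ and all $j\in P$.
\end{enumerate}
\end{proposition}

The proof is by induction on $n$. We first collect consequences of the induction hypothesis.

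\begin{lemma}\label{lem:tools}
Assume Proposition~\ref{prop:structure} up to $n$. Let $h$ be an $n$-live history from $v$ to $u$.
\begin{enumerate}[label=(\roman*)]
\item $h\rho\in\Out^n$ if and only if $\rho\in\Out^n$. In particular, $h$ extends to a run of $\Out^n$.
\item Let $\sigma\in\St^n_i(v)$ be compatible with $h$. Then $\sigma^h\in\St^n_i(u)$, and $\sigma[h\leftarrow\sigma']\in\St^n_i(v)$ for all $\sigma'\in\St^n_i(u)$. If $u\in V_i$, then $(u,\sigma(h))\in E^n$.
\item The set $Y^n_i$ is closed under $E^n$-successors. If $\val^n_i(u)=1$ and $(u,u')\in E^n$, then $\val^n_i(u')=1$ provided that $u\notin V_i$ or $(u,u')\in E^{n+1}$.
\item If $r<n$ and $\val^r_i(u)\ne0$, then $\val^n_i(u)=\val^r_i(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from (d) and (a).

In (ii), the claim about $\sigma^h$ follows from (b). The shift $\sigma''=\sigma[h\leftarrow\sigma']$ inherits the condition of (b) from $\sigma$ and $\sigma'$, except at proper prefixes $h'$ of $h$. Fix $r<n$. Both $\sigma^h$ and $\sigma'$ are $r$-optimal members of $\St^r_i(u)$, so they have the same value at round $r$. By (i) for $r$, the residual $(\sigma'')^{h'}$ is compatible with a winning run of $\Out^r$ exactly when $\sigma^{h'}$ is, and likewise for losing runs. Hence it is $r$-optimal. For the last claim, (i) gives a member of $\St^n_{-i}(v)$ compatible with $h$. Its outcome with $\sigma$ extends $h$ and is $n$-live.

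The first claim of (iii) follows from (i). For the second, if $u\notin V_i$, take the residual after $uu'$ of a strategy of value $1$. If $u\in V_i$, use the definition of $E^{n+1}$.

Item (iv) follows from $\Out^n\subseteq\Out^r$, because every member of $\St^n_i(u)$ is $r$-optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
The case $n=0$ is immediate. We pass from $n$ to $n+1$ and use Lemma~\ref{lem:tools} throughout. ``Winning'' refers to $\Win_i$.

\emph{Proof of (b).} We must show that $\sigma\in\St^n_i(v)$ is undominated in $\St^n(v)$ if and only if $\sigma^h$ is $n$-optimal for all $n$-live $h$ compatible with $\sigma$.

Suppose that $\sigma^h$ is not $n$-optimal, and let $\sigma'\in\St^n_i(\last(h))$ have a larger value. Then $\sigma^h$ has value $-1$ or $\sigma'$ has value $1$. The strategy $\sigma[h\leftarrow\sigma']$ is in $\St^n_i(v)$. It is never worse than $\sigma$ against $\St^n_{-i}(v)$, since the two outcomes coincide or both extend $h$. In the first case, choose a winning $\rho\in\Out^n$ compatible with $\sigma'$. In the second, choose a losing $\rho\in\Out^n$ compatible with $\sigma^h$. Against a member of $\St^n_{-i}(v)$ compatible with $h\rho$, the shift wins and $\sigma$ loses. So $\sigma$ is dominated.

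Conversely, let all these residuals be $n$-optimal. Suppose that $\sigma'\in\St^n_i(v)$ wins and $\sigma$ loses against some member of $\St^n_{-i}(v)$. The two outcomes separate after an $n$-live history $h$ ending in a state $u\in V_i$. One of them is winning, so $\val^n_i(u)\ge0$. The other is losing, so (O1) gives $\val^n_i(u)=0$. Hence $\sigma^h$ is compatible with a winning $\rho\in\Out^n$, and $(\sigma')^h$ with a losing $\rho'\in\Out^n$. These runs start with different edges. For each $j\ne i$, take a member of $\St^n_j(v)$ compatible with $h\rho$. After $h$ and the first edge of $\rho'$, shift it to a member of $\St^n_j(\rho'_1)$ compatible with the rest of $\rho'$. Against the resulting member of $\St^n_{-i}(v)$, the strategy $\sigma$ wins and $\sigma'$ loses. So $\sigma'$ does not dominate $\sigma$.

\emph{Proof of (a).} We describe how to \emph{start} at a state $u$. If $\val^n_i(u)\ne0$, switch permanently to an $n$-optimal member of $\St^n_i(u)$. Otherwise choose a winning run of $\Out^n$ from $u$. Follow it until another player leaves it or a state with $\val^n_i\neq0$ is reached, and let $u'$ be the state reached at that moment. If the last edge is in $E^n$, start at $u'$. If not, switch permanently to any member of $\St^n_i(u')$.

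Start at $v$, and check (b) for $r\le n$. After a permanent switch, the conditions for $r<n$ are inherited. The condition for $r=n$ matters only if the switch occurred at value $1$ or $-1$. Then all residuals along compatible $n$-live histories have value $1$, or all start in $Y^n_i$, so they are $n$-optimal. Before a permanent switch, the current state has value $0$ at all rounds $r\le n$, so only (O2) is needed. The chosen run can be followed forever or up to a state of value $1$. Either way we get a compatible winning run in $\Out^n\subseteq\Out^r$.

\emph{Proof of (c).} Let $\rho\in\Out^n$ be compatible with $\sigma\in\St^{n+1}_i(v)$. Suppose that $\rho$ is losing and avoids $K^n_i$ from the end of a prefix $h$ on. The states from there on do not have value $-1$, and by (O1) they do not have value $1$. By (O2), some winning run of $\Out^n$ compatible with $\sigma$ extends $h$. It leaves $\rho$ at a state outside $V_i$. That state has value $0$ and two $E^n$-successors outside $Y^n_i$, so it is in $K^n_i$, a contradiction.

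\emph{Proof of (d).} Let $\rho\in\Out^{n+1}$. Just before and just after a move of player $i$ on $\rho$, the residuals of her strategy have the same value at round $n$, and both are $n$-optimal. So the move is in $E^{n+1}$. Together with (c), this gives one inclusion.

Now let $\rho$ be an $(n+1)$-live run that lies in $A^r_j$ for all $r\le n$ and all $j$. Then $\rho\in\Out^n$. Fix $i$. Let $\sigma$ follow $\rho$ and, after a first deviation to a state $u'$, switch to a member of $\St^{n+1}_i(u')$. It suffices to show that $\sigma$ survives $n+1$ rounds. By (b), we only have to check that $\sigma^h$ is $r$-optimal for $r\le n$ and for prefixes $h$ of $\rho$.

Suppose that $\val^r_i(\last(h))=1$. The value stays $1$ along $\rho$, so $\rho\in A^r_i$ forces $\rho\in\Win_i$. A later deviation within $E^r$ leads to a state of value $1$, from which $\sigma$ is $r$-optimal. This proves (O1).

Suppose that $\val^r_i(\last(h))\ge0$. If $\rho$ is winning, (O2) holds. Otherwise $\rho$ visits $K^r_i$ infinitely often. We claim that, from the end of $h$ on, another player can leave $\rho$ by an edge of $E^r$ to a state outside $Y^r_i$. If $\rho$ avoids $Y^r_i$, this is possible at any visit to $K^r_i$. If not, consider the last position of $\rho$ outside $Y^r_i$. Its state is not in $V_i$, since $\rho$ is $(r+1)$-live, and the first edge of a winning run of $\Out^r$ from it is the required deviation. After the deviation $\sigma$ is $r$-optimal, which gives (O2).
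\end{proof}

\subsection{Inductive computation of values}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Let $\sigma\in\St^n_i(v)$ have value $1$. By Lemma~\ref{lem:tools}, it is a strategy in $(V,E^n)$, and its residuals along compatible $n$-live histories survive $n$ rounds and have value $1$. So every compatible $n$-live run $\rho$ avoids $Y^n_i$. Suppose that $\rho\notin\Win_i$, so that $\rho\notin\Out^n$. If $\rho$ visited $C^n_i$ only finitely often, a suffix of $\rho$ would be the only $n$-live run compatible with the corresponding residual. That residual is compatible with some run of $\Out^n$, a contradiction. Thus $\sigma$ enforces $\Omega^n_i$.

Conversely, let $\sigma_0$ enforce $\Omega^n_i$ from $v$. Call a state \emph{settled} if it has $\val^r_i=1$ for some $r<n$. Let $\sigma$ follow $\sigma_0$ until a settled state is reached or another player uses an edge outside $E^n$. At that moment, in state $u'$, let it switch to a member of $\St^n_i(u')$. By (O1), every run of $\Out^n$ through a settled state is in $\Win_i$. The other runs of $\Out^n$ compatible with $\sigma$ are in $\Omega^n_i\cap\Out^n\subseteq\Win_i$. It therefore suffices to prove that $\sigma\in\St^n_i(v)$.

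We use Proposition~\ref{prop:structure}(b). Only compatible histories $h$ at which no switch has occurred need to be checked. The last state $u$ of such a history is neither settled nor in $Y^n_i$, so $\val^r_i(u)=0$ for all $r<n$. It is enough to find a run of $\Out^n\cap\Win_i$ compatible with $\sigma^h$.

Take any $\tau\in\St^n_{-i}(u)$, and let $\rho$ be the outcome of $(\sigma^h,\tau)$. It is $n$-live by Lemma~\ref{lem:tools}(ii). If it reaches a settled state, all players use strategies of round $n$ from there on, so $\rho\in\Out^n\cap\Win_i$.

Otherwise $\rho\in\Omega^n_i$, and it remains to show that $\rho\in\Out^n$. Suppose that $\rho\in\Out^r\setminus\Out^{r+1}$ with $r<n$. By (c), $\rho\in A^r_j$ for all $j\ne i$. By (d), $\rho\notin A^r_i$. In particular $\rho\notin\Win_i$, so $\rho$ visits $C^n_i$ infinitely often. Each state of $C^n_i$ on $\rho$ has $\val^r_i=0$. Its $E^n$-successors lie outside $Y^n_i\supseteq Y^r_i$, because $\sigma_0$ enforces $\Omega^n_i$. Such a state is thus in $K^r_i$, and $\rho\in A^r_i$, a contradiction.
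\end{proof}

Since $Y^n_i$ is closed under $E^n$-successors, $\Omega^n_i$ is prefix-independent on $n$-live runs. Values therefore obey the following \emph{local rules}. At a state of player $i$, the value $\val^n_i$ is the largest value of an $E^n$-successor. At any other state, it is $1$ if all $E^n$-successors have value $1$, it is $-1$ if all have value $-1$, and it is $0$ otherwise.

\subsection{Bounding the number of rounds}

\begin{proposition}\label{prop:rounds}
$\St^*(v)=\St^N(v)$ for $N=2|P||V|+3$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tools}(iv), the table of values changes at most $|P||V|$ times. So for some $n$ with $2\le n\le N-1$, the tables of rounds $n-2$, $n-1$ and $n$ coincide. Then $E^{n-1}=E^n=E^{n+1}$ and $K^{n-1}_i=K^n_i$ for all $i$, whence $\Out^{n+1}=\Out^n$. The strategies of round $n+1$ are $n$-optimal, so the values of rounds $n$ and $n+1$ coincide too. In Proposition~\ref{prop:structure}(b), the condition for $r=n+1$ is thus the same as for $r=n$. Hence $\St^{n+2}(v)=\St^{n+1}(v)$.
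\end{proof}

\section{Hereditary objectives}\label{sec:her}

This section proves the main theorem and its counterpart for mean-payoff conditions.

\begin{theorem}\label{thm:main}
For games in which every player has a hereditary mixed condition, the winning coalition problem and model checking under admissibility are \PSPACE-complete.
\end{theorem}

\begin{theorem}\label{thm:mp}
For games in which every player has a mean-payoff condition, the winning coalition problem is \PNP-complete. Hardness holds with weights in $\{-1,0,1\}$.
\end{theorem}

The lower bounds of Theorem~\ref{thm:main} hold already for Muller conditions~\cite{BRS14}. For the upper bounds we have to solve the games $\Omega^n_i$.

\subsection{Cycle polytopes}

Let $H$ be a finite strongly connected graph with at least one edge and with vector weights. Let $\Pi(H)$ be the convex hull of the mean weights of its simple cycles. It is the image of the set of circulations of total flow $1$, so linear constraints on it can be tested by linear programming. The next facts are standard; compare~\cite{ADMW09,CDE10}.

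\begin{lemma}\label{lem:polytope}
\begin{enumerate}[label=(\roman*)]
\item If a run eventually stays in $H$, every accumulation point of the mean weights of its prefixes lies in $\Pi(H)$.
\item Every point of $\Pi(H)$ is a limit of means of closed walks that visit all states of $H$.
\item For $x^1,\dots,x^m\in\Pi(H)$ with $m\ge1$, some run of $H$ visits all states infinitely often and has $\MP_j=\min_kx^k_j$ in every coordinate $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), decompose a path into simple cycles and a remainder of bounded length. For (ii), insert many copies of simple cycles, in suitable proportions, into one closed walk through all states. For (iii), take such walks $\gamma_k$ at a common base state, with mean within $1/k$ of $x^{1+(k\bmod m)}$. Play $\gamma_1^{n_1}\gamma_2^{n_2}\cdots$, where the $k$-th block is at least $k$ times longer than all earlier blocks and $\gamma_{k+1}$ together. The accumulation points of the means lie in the convex hull of the $x^k$ and include each of them.
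\end{proof}

\subsection{A class of zero-sum games}\label{sec:zerosum}

Consider a graph $(V,E)$ whose states belong to Eve and Adam. Let $C$ be the set of Adam's states with at least two successors. We are given weights $w_j$ for $j\in\{0\}\uplus I$, a family $\F\subseteq2^V$, a family $\D\subseteq 2^V$ closed under subsets, and a map $J\colon2^V\to2^I$ that is \emph{antitone}: $X'\subseteq X$ implies $J(X')\supseteq J(X)$. All three are given by circuits. Eve wins a run $\rho$ with $X=\Inf(\rho)$ if one of the following holds, and Adam wins otherwise:
\begin{enumerate}[label=(W\arabic*)]
\item $X\in\F$;
\item $X\in\D$ and $\MP_0(\rho)\ge0$;
\item $X\cap C\ne\emptyset$ and $\MP_j(\rho)<0$ for some $j\in J(X)$.
\end{enumerate}

\begin{proposition}\label{prop:zerosum}
Eve's winning region in such a game is computable in polynomial space.
\end{proposition}

A \emph{subarena} is a set $U\subseteq V$ in which every state has a successor. The winning condition, including the set $C$, stays the same in all subarenas. Inside $U$, the attractor $\Attr_p(Z)$ is the set of states from which player $p$ can force a visit to $Z$. Its complement in $U$ is a subarena that $p$ cannot leave.

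\subsubsection{Games with fixed constraints}

For $B\subseteq\{0\}\cup I$, let $T_B$ be the set of vectors $x$ with $x_j\ge0$ for $j\in B\setminus\{0\}$, and with $x_0<0$ if $0\in B$. A run \emph{respects} $B$ if its vector $(\MP_j)_j$ is in $T_B$. Let $Z(U,B)$ be the set of states $v\in U$ for which Eve has a positional strategy in $U$ with the following property: in the graph left by this strategy, no strongly connected component $H$ reachable from $v$ has $\Pi(H)\cap T_B\ne\emptyset$. This set can be computed in polynomial space by enumerating the strategies.

There are finitely many subgraphs $H$ and sets $B$. We can therefore fix a rational $\eta>0$ such that, whenever $0\in B$ and $\Pi(H)$ meets $T_B$, it does so in a point with $x_0\le-\eta$. Put $\hat w_0=-w_0-\eta$ and $\hat w_j=w_j$ for $j\in I$. A strategy of Adam is \emph{$(B,\delta)$-safe} if there is a constant $c$ such that every compatible history with $t$ edges has total $\hat w_j$-weight at least $-\delta t-c$, for all $j\in B$.

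We use the following result on multi-energy games (\cite{BJK10}; see~\cite[Lemma~2]{VCD15}). \emph{Consider a finite two-player graph with rational vector weights and an initial state. If Adam can keep all partial sums bounded below against each positional strategy of Eve, then he has one strategy that keeps them above a fixed constant against all her strategies.}

\begin{lemma}\label{lem:base}
In $U$, from a state of $Z(U,B)$, Eve can ensure that the run does not respect $B$. From every other state, Adam has a $(B,\delta)$-safe strategy for each $\delta>0$.
\end{lemma}

\begin{proof}
If a run respects $B$, the means of its prefixes have an accumulation point in $T_B$: take one whose coordinate $0$ equals $\MP_0$. By Lemma~\ref{lem:polytope}(i), the positional strategy in the definition of $Z(U,B)$ excludes this.

Now start outside $Z(U,B)$, and assume without loss of generality that $\delta$ is rational. Against each positional strategy, the choice of $\eta$ and Lemma~\ref{lem:polytope}(ii) give a reachable closed walk on which $\hat w_j+\delta$ has a positive sum for all $j\in B$. Repeating it keeps these sums bounded below. Apply the quoted result to the weights $\hat w_j+\delta$.
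\end{proof}

\subsubsection{The recursive algorithm}

Let $B(U)$ contain $0$ if $U\in\D$, and each $j\in J(U)$ for which no cycle inside $U\setminus C$ has negative $w_j$-weight. Call $U$ \emph{favourable} if $U\in\F$, or if $U\cap C\ne\emptyset$ and $J(U)\not\subseteq B(U)$. Then:
\begin{enumerate}[label=(B\arabic*)]
\item $U'\subseteq U$ implies $B(U')\supseteq B(U)$.
\item Eve wins every run in $U$ that does not respect $B(U)$.
\item If $U$ is not favourable, Adam wins every run that respects $B(U)$ and has $\Inf(\rho)=U$.
\end{enumerate}
Properties (B1) and (B3) follow from the definitions. For (B2), a violation in coordinate $0$ gives (W2), since $\D$ is closed under subsets. If instead $\MP_j<0$ for some $j\in B(U)\setminus\{0\}$, the run cannot eventually stay in $U\setminus C$, by Lemma~\ref{lem:polytope}(i). As $J$ is antitone, (W3) holds.

The procedure $\textsc{Solve}(U)$ partitions a subarena between the two players. For $U=\emptyset$ there is nothing to do. Otherwise let $p$ be Eve if $U$ is favourable and Adam if it is not, and let $\bar p$ be the other player.
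\begin{enumerate}
\item Put $Z=Z(U,B(U))$ if $p$ is Adam, and $Z=\emptyset$ otherwise.
\item For each $u\in U$ in turn, as long as $Z$ is empty, solve $U_u=U\setminus\Attr_p(\{u\})$ and let $Z$ be the part of $\bar p$.
\item If $Z$ is still empty, give all of $U$ to $p$. Otherwise solve $U\setminus\Attr_{\bar p}(Z)$, and add $\Attr_{\bar p}(Z)$ to the part of $\bar p$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:zerosum}]
Every recursive call concerns a smaller set, so the procedure runs in polynomial space. We prove by induction on $|U|$ that Eve wins in $U$ from her part, and that from his part Adam has, for every $\delta>0$, a winning strategy in $U$ that is $(B(U),\delta)$-safe. By (B1), the strategies that the induction gives to Adam in smaller subarenas are $(B(U),\delta)$-safe.

\emph{Case $Z\ne\emptyset$.} Player $\bar p$ wins in $U$ from $Z$. If $Z$ comes from step 1, this follows from Lemma~\ref{lem:base} and (B2). Otherwise it holds because $p$ cannot leave $U_u$. Hence $\bar p$ wins from $\Attr_{\bar p}(Z)$. The winning strategies of $p$ in the complement remain winning in $U$, since $\bar p$ cannot leave the complement. From the part of $\bar p$ in the complement, $\bar p$ follows a winning strategy until $p$ enters the attractor, and then wins from there. In all cases Adam's play consists of at most two safe segments and boundedly many other edges, so it is safe.

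If $Z=\emptyset$, then $p$ wins everywhere in each $U_u$ and can play \emph{tours}. In a tour, $p$ treats the states $u\in U$ one after another. While the run is in $U_u$, she or he follows a freshly started winning strategy for $U_u$. As soon as it is in $\Attr_p(\{u\})$, player $p$ forces a visit to $u$. The tour ends with one arbitrary move inside $U$. If a tour never ends, $p$ wins by prefix independence. If infinitely many tours are completed, then $\Inf(\rho)=U$.

\emph{Case $Z=\emptyset$ and $p$ is Eve.} If $U\in\F$, tours suffice. Otherwise $U$ meets $C$, and some cycle $\gamma$ in $U\setminus C$ has $w_j$-mean $\mu<0$ for some $j\in J(U)$. Adam has no choice on $\gamma$. Once in each tour, after forcing the visit to a fixed state of $\gamma$, Eve goes round $\gamma$ until the $w_j$-mean of the whole history is below $\mu/2$. If all tours end, (W3) holds.

\emph{Case $Z=\emptyset$ and $p$ is Adam.} Fix $\delta>0$ and put $\delta_k=\delta/(2k)$. In his $k$-th tour, Adam uses $(B(U),\delta_k)$-safe winning strategies in the sets $U_u$. He prolongs this tour by $L_k$ steps of a $(B(U),\delta_k)$-safe strategy in $U$, which exists from every state by Lemma~\ref{lem:base}. The tour consists of at most $|U|+1$ safe segments and boundedly many other edges. So there is a constant $c_k\ge0$, independent of the lengths $L_1,L_2,\dots$, such that the first $t$ edges of the tour have $\hat w_j$-weight at least $-\delta_kt-c_k$ for all $j\in B(U)$.

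Choose $L_k\ge(c_1+\dots+c_{k+1})/\delta_k$. Consider a history with $t$ edges that ends in tour $k+1$, where $k\ge1$, and that spends $t_m$ edges in tour $m$. Since $t\ge L_k$, its $\hat w_j$-weight is at least
\[-\sum_{m\le k+1}\delta_mt_m-\delta_kt\ \ge\ -\delta t .\]
Together with the bound for the first tour, this shows that the strategy is $(B(U),\delta)$-safe. If all tours end, the left-hand side is $-o(t)$. Then $\MP_j\ge0$ for $j\in B(U)\setminus\{0\}$, and $\MP_0\le-\eta$ if $0\in B(U)$. Adam wins by (B3).
\end{proof}

\subsection{Algorithm for hereditary conditions}\label{sec:algo}

Let player $j$ have the hereditary condition $(w_j,\D_j,\F_j)$. Define the antitone map
\[\Req^n(X)=\{j\in P\mid X\cap K^r_j=\emptyset\text{ for some }r<n\}.\]
By Proposition~\ref{prop:structure}(d), an $n$-live run $\rho$ is in $\Out^n$ exactly when it is won by all players of $\Req^n(\Inf(\rho))$.

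\begin{lemma}\label{lem:oneplayer}
Given $E^n$, the sets $K^r_j$ for $r<n$, a state $v$, sets $W,L\subseteq P$ and an LTL formula $\psi$, one can decide in polynomial space whether some run of $\Out^n$ from $v$ satisfies $\psi$, is won by all of $W$, and is lost by all of $L$. Without $\psi$, the problem is in \NP.
\end{lemma}

\begin{proof}
Guess $X=\Inf(\rho)$. Each requirement on a player of $\Req^n(X)\cup W$ or of $L$ becomes true, false, $\MP_j\ge0$, or $\MP_j<0$. Reject if one is false. Let $G^+$ and $G^-$ collect the indices of the last two kinds.

Take the product of $(V,E^n)$ with a nondeterministic B\"uchi automaton for $\psi$. Its states have polynomial size, and its transitions can be tested in polynomial space~\cite{VW94}. By Lemma~\ref{lem:polytope}(i) and (iii), a suitable run exists if and only if the part of the product above $X$ has a strongly connected component $H$ such that:
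\begin{itemize}
\item $H$ is reachable in the whole product, projects onto $X$, and contains an edge and an accepting state;
\item $\Pi(H)$ contains a point that is non-negative on $G^+$ and, for each $j\in G^-$, such a point with $x_j<0$.
\end{itemize}
We represent $H$ by one of its states, so the first item consists of reachability tests. By Carath\'eodory's theorem, each point in the second item is a convex combination of the means of at most $|P|+1$ simple cycles. These cycles have at most exponential length. They can be guessed edge by edge, keeping only their lengths and total weights. A linear program of polynomial size then checks the inequalities, and Savitch's theorem removes the nondeterminism.

Without $\psi$, the graph $H$ is the one induced by $X$, and all tests take polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compute the values for $n=0,\dots,N-1$. Suppose that $E^n$ and the sets $K^r_j$ with $r<n$ are known. Lemma~\ref{lem:oneplayer} gives $Y^n_i$. To find the states of value $1$, we put $\Omega^n_i$ in the form of Section~\ref{sec:zerosum}. Eve owns $V_i$ in the graph $(V,E^n)$, so $C=C^n_i$. Take $I=P$, and let $w_0$ be a copy of $w_i$. A set $X$ that meets $Y^n_i$ is in neither $\F$ nor $\D$, and has $J(X)=\emptyset$. For the other sets, put
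\begin{align*}
X\in\F&\iff X\in\F_i,\text{ or }X\cap C\neq\emptyset\text{ and }X\notin\D_j\cup\F_j\text{ for some }j\in\Req^n(X),\\
X\in\D&\iff X\in\D_i,\\
j\in J(X)&\iff j\in\Req^n(X)\text{ and }X\in\D_j .
\end{align*}
Conditions (W1)--(W3) then describe $\Omega^n_i$. By heredity, $\D$ is closed under subsets and $J$ is antitone. Theorem~\ref{thm:values} and Proposition~\ref{prop:zerosum} give the values of round $n$, and with them $E^{n+1}$ and the sets $K^n_j$.

By Proposition~\ref{prop:rounds}, $\Out^N$ is the set of iteratively admissible outcomes. One more application of Lemma~\ref{lem:oneplayer} decides the winning coalition problem. For model checking, apply it to $\neg\psi$ with $W=L=\emptyset$ and negate the answer.
\end{proof}

\subsection{Mean-payoff objectives}

If all players have mean-payoff conditions, the family $\F$ just constructed is empty. The next lemma shows that the algorithm of Section~\ref{sec:algo} then solves the winning coalition problem with polynomially many \NP{} queries. This is the upper bound of Theorem~\ref{thm:mp}.

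\begin{lemma}
For the games of Section~\ref{sec:zerosum} with $\F=\emptyset$, deciding whether Eve wins from a given state is in \NP.
\end{lemma}

\begin{proof}
Call a subarena \emph{won} if Eve wins in it from all its states. Her winning region is a won subarena that Adam cannot leave, so it suffices to certify that a subarena is won. Note that inside a won subarena, any subarena that Eve cannot leave is won. We claim that a non-empty subarena $U$ is won if and only if one of the following holds.
\begin{enumerate}
\item One positional strategy witnesses $v\in Z(U,B(U))$ for all $v\in U$.
\item Some non-empty subarena $Z\subsetneq U$ that Adam cannot leave is won, and $U\setminus\Attr_{\Eve}(Z)$ is won.
\item For some $j\in J(U)$, some state $u$ lies on a simple cycle in $U\setminus C$ of negative $w_j$-weight, and both $U\setminus\Attr_{\Eve}(\{u\})$ and $U\setminus\Attr_{\Eve}(U\cap C)$ are won.
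\end{enumerate}
Conditions 1 and 2 are sufficient by the proof of Proposition~\ref{prop:zerosum}. Under condition 3, Eve plays tours with just the two targets $u$ and $U\cap C$, and goes round the cycle as before. If all tours end, (W3) holds because $J$ is antitone.

Conversely, let $U$ be won. If $U$ is favourable, condition 3 holds. Otherwise $\textsc{Solve}(U)$ finds a non-empty $Z$. If it does so in step 2, we get condition 2. If it does so in step 1, take a state of $Z$, its positional strategy, and the set of states reachable under it. This gives condition 1 if that set is $U$, and condition 2 otherwise.

In the last subarena of condition 3, Adam has no choice and only (W2) can hold. It is won exactly when each of its states can reach in it a simple cycle of non-negative $w_0$-weight whose set of states is in $\D$. This has a direct certificate, as does condition 1. The remaining recursive certificates concern one smaller set or two disjoint smaller sets. The whole certificate thus has at most $2|U|-1$ non-empty nodes, each of which can be checked in polynomial time.
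\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
It remains to prove hardness. Let $\varphi$ be a satisfiable CNF formula over $x_1,\dots,x_m$, and let $(b_1,\dots,b_m)$ be its lexicographically greatest model. Deciding whether $b_m=1$ is \PNP-hard~\cite{Kre88}. We build a game in which the elimination determines one bit every two rounds. The clause gadget is the one of~\cite{VCD15}.

The players are $e$, $a$, $g$, $p_1,\dots,p_{2m}$, and one player for each literal. Weights are $0$ unless stated otherwise. There are three sinks, $\top$, $\bot_g$ and $\bot_e$. The loop on $\bot_g$ has weight $-1$ for $g$. The loop on $\bot_e$ has weight $-1$ for $e$ and for all $p_t$. The other states are as follows.
\begin{itemize}
\item \emph{Clock.} Put $c_0=\top$. For $1\le t\le2m$, player $p_t$ moves from $c_t$ to $c_{t-1}$ or to $f_t$. Player $a$ moves from $f_t$ to $\top$ or to $\bot_e$.
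\item \emph{Decisions.} For $1\le k\le m$, player $e$ moves from $d_k$ to $c_{2k}$ or to $q_k$.
\item \emph{Module $k$.} From $q_k$, player $a$ moves to $\top$, to $\bot_g$, to a clause of $\varphi\wedge x_k$, or to a \emph{gate} with an index $l<k$. From this gate, player $g$ moves to $d_l$ or to the unit clause $x_l$. At a clause, $e$ selects one of its literals $\lambda$, by an edge of weight $1$ for $\lambda$ and weight $-1$ for $\neg\lambda$ and for $e$. This edge leads to a fresh path back to $q_k$, on which each literal player owns one state with an additional edge to $\top$.
\end{itemize}

We first apply the local rules. Player $a$ and the literal players have value $1$ everywhere. Their edges are never deleted, and they win all runs of $\Out^n$ for $n\ge1$. The states $f_t$ always have value $0$ for $e$ and for the clock players. By induction on $t$, the edge $(c_t,f_t)$ is in $E^n$ exactly for $n<t$, and $c_t$ has value $1$ for $e,p_{t+1},\dots,p_{2m}$ if $n\ge t$ and value $0$ before. Hence $\val^n_e(d_l)=1$ for $n\ge2l$. All selecting edges of module $k$ lead to states with the same value for $e$ as $q_k$, so none is deleted.

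For $g$, clock states have value $1$, while the states $q_k$ and the clauses have value $0$. So $\val^n_g(d_l)$ is $1$ if $(d_l,q_l)\notin E^n$, and $0$ otherwise. Consequently, the edge from a gate of index $l$ to its unit clause is in $E^{n+1}$ if and only if $(d_l,q_l)\in E^n$.

Let $\Phi^n_k$ be the conjunction of $\varphi\wedge x_k$ with the unit clauses whose gate edges in module $k$ are in $E^n$. We need two facts.

\emph{If $\Phi^n_k$ is unsatisfiable, then $\val^n_e(q_k)=0$.} The earlier formulas $\Phi^r_k$ are unsatisfiable too. By induction on $n$, we thus have $q_k\in K^r_e$ for all $r<n$. Let the opponents of $e$ stay in the module. At each visit to $q_k$, they consider the assignment that makes a variable true when the total weight of its player is positive, and move to a clause that it falsifies. The totals of the literal players remain in $\{-1,0,1\}$. The run is lost by $e$ and won by everybody else. It is in $\Out^n$ by Proposition~\ref{prop:structure}(d), so it is not in $\Omega^n_e$. The value is not $-1$, because of the edge to $\top$.

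\emph{If $\Phi^n_k$ is satisfiable and $n\ge2k$, then $\val^n_e(q_k)=1$.} Let $e$ select only literals that are true in a fixed model. A run that leaves the module enters a state of value $1$ for $e$, from which she can enforce $\Omega^n_e$. A run that stays avoids $Y^n_e$ and visits $q_k\in C^n_e$ infinitely often. Some literal $\lambda$ is selected on it with positive upper frequency, so player $\neg\lambda$ loses and the run is outside $\Out^n$. Thus $e$ enforces $\Omega^n_e$.

We now show by induction on $k$ that $(d_k,q_k)$ is never deleted if $b_k=1$, and is absent from $E^{2k+1}$ if $b_k=0$. By the hypothesis, $\Phi^n_k$ always contains the clauses $x_l$ with $l<k$ and $b_l=1$, and for $n\ge2k$ it contains no other gate clause. If $b_k=0$, a model of $\Phi^n_k$ would be lexicographically greater than $b$. So $q_k$ keeps value $0$ for $e$, and the edge is deleted when $c_{2k}$ obtains value $1$. If $b_k=1$, then $b$ satisfies $\Phi^n_k$ for $n\ge2k$. So $q_k$ has value $1$ for $e$ whenever $c_{2k}$ does, and the edge stays.

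Hence $\bot_g$ is reachable from $d_m$ in $E^N$ if and only if $b_m=1$. By Lemma~\ref{lem:tools}(i), this is the answer to the winning coalition problem from $d_m$ with $W=\emptyset$ and $L=\{g\}$.
\end{proof}

\section{Non-hereditary objectives}\label{sec:undec}

Heredity can fail in two ways: a subset of a member of $\D$ may be losing, or it may be winning. Each of them leads to undecidability.

\begin{theorem}\label{thm:undec}
The winning coalition problem is undecidable, even with $W=\emptyset$ and $|L|=1$, for games in which all players but one have mean-payoff conditions and the remaining player has
\begin{enumerate}[label=(\roman*)]
\item the conjunction of a mean-payoff condition and a B\"uchi condition; or
\item the disjunction of a mean-payoff condition and a co-B\"uchi condition.
\end{enumerate}
This holds for each of the two variants separately.
\end{theorem}

\subsection{The construction}

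A probabilistic automaton has a finite set $Q$ of states, a rational stochastic matrix for each letter, a rational initial distribution, and a non-empty set of accepting states. It is undecidable whether some word is accepted with probability greater than $1/2$~\cite{Paz71,GO10}.

Add an isolated rejecting sink $\sharp$ to $Q$. Multiply the matrices by a common denominator $\kappa\ge2$, which gives non-negative integer matrices $M_\alpha$ with row sums $\kappa$. For a word $u$, let $M_u$ be the corresponding product. Let $\iota$ be a positive multiple of the initial distribution with integer entries. Let $f$ be the column vector that is $1$ on accepting states and $-1$ elsewhere. The question is now whether $\iota M_uf>0$ for some $u$. For a vector $x$, we write $\Sigma x$ for the sum of its entries and $\|x\|$ for its $\ell_1$-norm.

We describe weights as updates of integer variables, which may become negative. The \emph{counters} are $s$, $g$, and two \emph{banks} $Q\times\{\beta\}$ for $\beta\in\{0,1\}$. Each counter has a player, whose weights are its updates. A further variable $z$ is the \emph{profit}. Player $e$ has the negated updates of $z$ as weights, and player $a$ has weights $0$. The control states and transitions are listed below; the initial state is $\mathit{wait}$.

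\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llp{10.4cm}}
State & Owner & Transitions\\\hline
$\mathit{wait}$ & $e$ & Go to $\mathit{tip}$ or to $\mathit{init}$.\\
$\mathit{tip}$ & $a$ & Go to $\mathit{wait}$, either without update or with a \emph{tip}, which adds $1$ to $z$ and $-1$ to $g$.\\
$\mathit{init}$ & $a$ & Loop, adding $\iota$ to bank $0$ and $-\Sigma\iota$ to $z$. Or loop, adding $3$ to $(\sharp,0)$, $1$ to $s$ and $-3$ to $z$. Or go to $\mathit{pick}_0$.\\
$\mathit{pick}_\beta$ & $a$ & Go to $\mathit{move}_{\alpha,\beta}$ for a letter $\alpha$, or to $\mathit{end}_\beta$.\\
$\mathit{move}_{\alpha,\beta}$ & $a$ & For some $q\in Q$, loop, adding $-1$ to $(q,\beta)$, row $q$ of $M_\alpha$ to bank $1-\beta$, and $1-\kappa$ to $z$. Or go to $\mathit{check}_{1-\beta}$.\\
$\mathit{check}_\beta$ & $e$ & Go to $\mathit{pick}_\beta$ or to $\mathit{pay}_\beta$.\\
$\mathit{pay}_\beta$ & $a$ & Loop, adding $1$ to $z$ and $-1$ to either $s$ or one counter of bank $\beta$. Or go to $\mathit{wait}$.\\
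$\mathit{end}_\beta$ & $a$ & For some accepting $q$, loop, adding $-1$ to $(q,\beta)$ and $2$ to $z$. Or go to $\mathit{wait}$.
\end{tabular}
\end{center}

Replace every transition by a fresh path, with the updates on its first edge. On this path each counter player owns one state, with an additional \emph{exit} to a sink $\top$ of weight $0$. All these paths have the same length, so we may measure time in transitions. Let $R$ consist of $\mathit{wait}$, $\mathit{tip}$, and the states on the transitions between these two.

All players have their mean-payoff conditions, with one exception. In variant (i), player $e$ must in addition visit $V\setminus R$ infinitely often. In variant (ii), player $g$ also wins the runs that eventually stay in $R$.

\subsection{Correctness}

An \emph{episode} lasts from an arrival at $\mathit{init}$ from $\mathit{wait}$ until the next return to $\mathit{wait}$, if there is one. We write $\Delta$ for the sum of $\max(0,-c)$ over all counter values $c$.

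\begin{lemma}\label{lem:episode}
Suppose that $\iota M_uf\le0$ for all words $u$. Then $e$ can ensure $z\le2\Delta$ throughout an episode, with all variables measured from the start of that episode.
\end{lemma}

\begin{proof}
Let $s_0$ be the value of $s$ on leaving $\mathit{init}$. Bank $0$ then holds a vector $x^0$, which is a non-negative multiple of $\iota$ plus $3s_0$ units on $\sharp$. Put $y^0=0$. After the $k$-th letter $\alpha_k$, let $x^k$ be the content of the bank written to, and $y^k$ that of the bank read from. At that moment
\[x^k=(x^{k-1}-y^k)M_{\alpha_k}+y^{k-1},\qquad z=-\Sigma x^k-\Sigma y^k .\]
Player $e$ goes to $\mathit{pay}$ as soon as $\|y^k\|>s_0$. Before $\mathit{pay}$ or $\mathit{end}$ is reached, $z\le0$.

In $\mathit{pay}$, let $x$ be the current content of the bank that held $x^k$. Then
\[z=s_0-s-\Sigma x-\Sigma y^k\le(\|y^k\|-\Sigma y^k)-s-\Sigma x\le2\Delta .\]

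Suppose that $\mathit{end}$ is reached after a word $u$ of length $m$. Then $\|y^k\|\le s_0$ for all $k\le m$, so $\|x^k-x^{k-1}M_{\alpha_k}\|\le(\kappa+1)s_0$. Each matrix multiplies norms by at most $\kappa$, and $\kappa+1\le3(\kappa-1)$. Hence
\[x^mf\le x^0M_uf+(\kappa+1)s_0\sum_{k=1}^m\kappa^{m-k}\le-3s_0\kappa^m+3s_0(\kappa^m-1)=-3s_0 .\]
With $x$ the current content of the bank that held $x^m$, we get
\[z=x^mf-\Sigma y^m-2\sum_{q\text{ accepting}}x_q\le-2s_0+2\Delta\le2\Delta.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We show that $e$ loses under some iteratively admissible profile if and only if $\iota M_uf>0$ for some word $u$.

\emph{Suppose that there is no such word.} Let $e$ play each episode as in Lemma~\ref{lem:episode}. If episode $k-1$ ends at time $t_k$, she stays in $R$ until the time is at least $kt_k$, and then starts episode $k$. Consider a resulting run that avoids $\top$ and is won by all counter players. It does not eventually stay in $R$, so in both variants all counters have non-negative mean payoff. Measuring now from the start of the run, this says that $\Delta(t)=o(t)$.

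At time $t$, the episodes before the latest one contribute $o(t)$ to every variable. This follows from the waiting rule if there are infinitely many episodes, and is clear otherwise. By Lemma~\ref{lem:episode}, the latest episode then contributes at most $2\Delta(t)+o(t)$ to $z$. Tips contribute $-g(t)\le\Delta(t)$. Hence $z(t)\le o(t)$, and $e$ wins the run.

At round $0$, all players other than $e$ have value $1$ everywhere, since the counter players can exit and $a$ always wins. Player $e$ has value $0$ at all states but $\top$. Indeed, $\top$ is reachable. On the other hand, her opponents defeat her by never exiting, always tipping, and otherwise heading for a state $\mathit{pay}$ or $\mathit{end}$ and looping there forever. It follows that $E^1=E$, that $Y^1_e=\emptyset$, and that the counter players win all runs of $\Out^1$. Every run that avoids $\top$ visits $C^1_e$ infinitely often. The strategy above therefore enforces $\Omega^1_e$. By Theorem~\ref{thm:values}, $\val^1_e(\mathit{wait})=1$. By Proposition~\ref{prop:structure}(b), player $e$ wins under every profile of $\St^2(\mathit{wait})$.

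\emph{Suppose that $\iota M_uf\ge1$ for some $u$.} Let the counter players never exit, and let $a$ play as follows. In an episode starting at time $t$, he puts $\tau=t+1$. He takes the first loop of $\mathit{init}$ exactly $(3\kappa^{|u|}+1)\tau$ times and the second one $\tau$ times. He then reads $u$, transferring at each letter everything that this episode has put into the source bank. If $e$ goes to $\mathit{pay}$, he converts the bank and the $\tau$ units of $s$, for a total profit of $\tau$. Otherwise he converts the accepting counters in $\mathit{end}$, for a total profit of
\[\tau\bigl((3\kappa^{|u|}+1)\,\iota M_uf-3\kappa^{|u|}\bigr)\ge\tau .\]
He then returns to $\mathit{wait}$. The episode lasts $O(\tau)$ steps, and no counter other than $g$ is ever negative. In variant (i) he never tips. In variant (ii), during the $k$-th stay in $R$, he tips at every $k$-th opportunity.

If there are infinitely many episodes, then $\limsup z(t)/t>0$ and the tips have density $0$. So $e$ loses and all others win. Otherwise the run eventually stays in $R$. In variant (i), player $e$ violates her B\"uchi condition and all others win. In variant (ii), tips have positive density, so $e$ loses. Player $g$ wins by the co-B\"uchi condition, and the others win too.

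Now take any $\sigma\in\St^*_e(\mathit{wait})$, which exists by Propositions~\ref{prop:structure} and~\ref{prop:rounds}. Let $\rho$ be the run it produces against this behaviour. Let all other players follow $\rho$, and let the counter players exit at their first opportunity after a deviation. Each of these strategies wins against every profile, so it is never dominated. With $\sigma$ they form an iteratively admissible profile whose outcome $\rho$ is lost by $e$.
\end{proof}

Fix a finite set of colours and disjoint families $\D,\F$ of non-empty sets of colours. A condition has \emph{type} $(\D,\F)$ if it arises from weights and a colouring of the states, by applying the definition of a mixed condition to the set of colours seen infinitely often.

\begin{corollary}\label{cor:dichotomy}
Fix $(\D,\F)$, and consider games in which each player has a mean-payoff condition or a condition of type $(\D,\F)$. The winning coalition problem is in \PSPACE{} if $\D$ is closed under non-empty subsets, and is undecidable otherwise.
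\end{corollary}

\begin{proof}
The first case is covered by Theorem~\ref{thm:main}, since the status of the empty set is irrelevant. Otherwise take $\emptyset\ne X'\subset X$ with $X\in\D$ and $X'\notin\D$. In the construction above, lengthen all transition paths and the loop on $\top$ by $|X|$ states without choices. Colour $R$ within $X'$, so that each transition inside $R$ shows all of $X'$. Colour the remaining states within $X$, so that every other transition and the loop on $\top$ show all of $X$. The set of recurring colours is $X'$ if the run eventually stays in $R$, and $X$ otherwise. The type thus expresses the condition of $e$ in variant (i) if $X'\notin\F$, and the condition of $g$ in variant (ii) if $X'\in\F$.
\end{proof}

\section{Conclusion}

The \PSPACE{} bound for iterated admissibility with Muller objectives extends to all hereditary combinations of Muller conditions with one $\liminf$ mean-payoff threshold per player. Among mixed conditions, and in the presence of players with plain thresholds, heredity marks the exact boundary of decidability for the winning coalition problem. We have not treated $\limsup$ or strict thresholds, or several thresholds per player. Theorem~\ref{thm:values} applies to those objectives as well, and identifies the zero-sum games that would have to be solved.

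\end{document}
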